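# Instance-Optimal Selection of Multiple Bandit Arms: Possibility and Price

Claude

*Autonomous unpublished manuscript*

## Abstract

In Explore-$m$, an algorithm must find $m$ arms of an $n$-armed bandit whose means are at most $\epsilon$ below the $m$-th highest. We ask whether one algorithm can match, on every instance, the best algorithm designed for that instance. We determine the optimal competitive ratio for all $n$, $m$ and $\epsilon\le 1/10$, up to logarithmic factors. For fixed $\epsilon$, the ratio is $1$ while $n\le m^{5/2}$, grows as $n/m^{5/2}$ until $n=m^{11/4}$, and equals $m^{1/4}$ thereafter. For small $\epsilon$ it is $\min\{m^{1/4},(n-m)^{1/11}\}$. Near instance-optimality, which is known to be attainable when $m=1$ and when $\epsilon=0$, is therefore impossible in general. The main tool is a lemma that hides an arm among others whose means are arbitrary and known to the algorithm.

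## 1. Introduction

Subset selection is the task of picking good arms from a bandit with few pulls. Kalyanakrishnan & Stone (2010) formalized it as Explore-$m$ and solved it with $O(\frac{n}{\epsilon^2}\log\frac m\delta)$ pulls, which is optimal in the worst case (Kalyanakrishnan et al., 2012). They also asked what separates easy instances from hard ones, and sought an algorithm that adapts to the difference.

The strongest form of adaptation is *instance-optimality*. The algorithm must compete with a rival that is tuned to the true means, lacking only their order, and that remains correct on all other inputs. This is achievable up to logarithmic factors when $m=1$, and also for exact selection of the top $m$ (Chen et al., 2017). We settle the question for Explore-$m$ itself. The optimal competitive ratio is the quantity $\rho$ in equation (1), up to logarithmic factors. Its main cases are as follows.

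| Regime | Optimal ratio |
|---|---|
| $\epsilon$ fixed, $n\le m^{5/2}$ | $1$ |
| $\epsilon$ fixed, $m^{5/2}\le n\le m^{11/4}$ | $n/m^{5/2}$ |
| any $\epsilon$, $n\ge m^{11/4}$ | $m^{1/4}$ |
| $\epsilon\le n^{-1/2}$ | $\min\{m^{1/4},(n-m)^{1/11}\}$ |

To see where the exponents come from, let $m-\sqrt m$ arms stand well above a crowd of equal arms. Every answer is then correct, but an algorithm must rule out $\sqrt m$ further high arms. Counting to this accuracy means inspecting a constant fraction of the bandit. The rival, however, knows the list of high means. An extra high arm is either off the list or a duplicate, and duplicates show up when an $m^{-1/4}$ fraction of the arms is inspected. Telling duplicates from neighbors takes about $m^{5/2}$ further pulls. Most of our work goes into showing that no rival, on any instance, can exploit its knowledge better.

Section 2 fixes the definitions. Section 3 gives a general algorithm and a tuned one. Section 4 proves the hiding lemma, and Section 5 derives the matching bounds. Section 6 relates the results to earlier work.

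## 2. Problem Statement

The arms are Bernoulli with means $p_1\ge\dots\ge p_n$. Let $1\le m<n$ and $\epsilon,\delta\in(0,1/10]$. A set of $m$ arms is *correct* if all its means are at least $p_m-\epsilon$. An algorithm is *PAC* if, on every $p\in[0,1]^n$, it halts almost surely and returns a correct set with probability at least $1-\delta$.

Arms are always presented in uniformly random order, so every algorithm treats them symmetrically. Let $\mathrm{cost}(\mathcal L,p)$ be the expected number of pulls of $\mathcal L$ on $p$, and let $\mathrm{OPT}(p)$ be its infimum over PAC algorithms. The *competitive ratio* of $\mathcal L$ is
$$\sup_{p\in[1/4,3/4]^n}\ \mathrm{cost}(\mathcal L,p)/\mathrm{OPT}(p).$$
The range of $p$ keeps the variances comparable. Put $N=n-m$ and $Z(a)=\min\{n,\ m^3/\sqrt a\}$, and define
$$\rho=\max\Big\{1,\ \max_{a\in\{1,\dots,m\}}\min\Big\{a^{1/4},\ \frac{N}{a^{5/2}},\ \frac{N}{\epsilon^2Z(a)}\Big\}\Big\}.\tag{1}$$

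The first two terms give $\rho\le\min\{m^{1/4},N^{1/11}\}$. When $\epsilon\le n^{-1/2}$ the third term is at least $N$, and $a=\min\{m,\lfloor N^{4/11}\rfloor\}$ attains this bound up to a constant. For any $\epsilon$, taking $a=m$ gives $\rho\ge\min\{m^{1/4},N/m^{5/2}\}$, while the third term never exceeds $\epsilon^{-2}\max\{1,N/m^{5/2}\}$. These facts yield the table.

Let $\Lambda$ be the larger of $\lceil\log_2\frac{n}{\epsilon\delta}\rceil$ and a sufficiently large absolute integer constant, and let $\eta=2^{-100\Lambda}$. We write $x\lesssim y$ if $x\le\Lambda^Cy$ for an absolute constant $C$. The notation $O(\cdot)$ hides only constants. Finally, let
$$H=\sum_{i\le m}(p_i-p_{m+1}+\epsilon)^{-2}+\sum_{j>m}(p_m-p_j+\epsilon)^{-2},\qquad W(x,s)=\sum_{j=1}^n(|p_j-x|+s)^{-2}.$$
By the triangle inequality,
$$W(x',s')=O(W(x,s))\quad\text{whenever}\quad s+|x-x'|=O(s').\tag{2}$$

## 3. Algorithms and PAC Analysis

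We use two published PAC algorithms. Direct makes $O(\frac n{\epsilon^2}\log\frac n\delta)$ pulls (Kalyanakrishnan & Stone, 2010). LUCB makes $O(H\log\frac H\delta)$ pulls in expectation (Kalyanakrishnan et al., 2012).

To *measure* an arm to precision $s$ is to average $\lceil50\Lambda/s^2\rceil$ fresh rewards. Except with probability $\eta$ the measurement is *accurate*, meaning that its error is below $s$.

To *compare* arm $i$ with a cutoff $c\in[-1,2]$, measure it to precision $2^{-\ell-1}$ at levels $\ell=0,1,\dots$. Declare it above or below $c$ once an estimate is at least $2^{-\ell}$ from $c$. With accurate measurements the verdict is right, and an arm that reaches level $\ell$ has $|p_i-c|<3\cdot2^{-\ell}$. The levels up to $\ell$ therefore take $\lesssim(|p_i-c|+2^{-\ell})^{-2}$ pulls.

**CENSUS:** The general algorithm seeks a cutoff $c$ such that $m$ arms are seen to exceed $c-\epsilon$, while sampling shows that fewer than $m$ arms exceed $c$. Within a call to Probe, each arm has one comparison with $c$, which is resumed as needed. Let $D_\ell$ be the set of arms whose comparison would end at level $\ell$ with the verdict "above". Let $U_\ell$ be the set that would remain undecided after level $\ell$.

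**Algorithm 1** Probe$(c,\beta)$

```
1: for ℓ = 0, ..., 2Λ and f = 1, 1/2, ..., 2^(-Λ) do
2:    Sample each arm independently with probability f, and advance the
      sampled comparisons through level ℓ. Abandon this pass if it needs
      more than β pulls.
3:    If the pass finishes and sees y members of D_ℓ, estimate |D_ℓ| by y
      when f = 1, and by (y + Λ√y + Λ²)/f otherwise. Do the same for U_ℓ.
4: Keep the smallest estimate of each set (∞ if there is none).
5: Return the arms declared above c, and the count
   min over ℓ of the estimated value of |D_0| + ... + |D_ℓ| + |U_ℓ|.
```

**Algorithm 2** Census$(n,m,\epsilon,\delta)$

```
Alternate pulls between LUCB at confidence δ/2 and the loop below, using
separate rewards. Return the first answer produced.
1: for β = 1, 2, 4, ..., 2^(3Λ) do
2:    I ← [0, 2].
3:    repeat 2Λ times, with c the midpoint of I:
4:       if Probe(c − ε, β) returns fewer than m arms, I ← lower half of I;
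5:       else if the count of Probe(c, β) is at least m, I ← upper half of I;
6:       else return m of the arms found in line 4.
```

Given $t\in[p_m-\epsilon,p_m]$, write
$$\theta=t+\epsilon,\qquad d=m-|\{i:p_i>\theta\}|\ge1,\qquad A(h)=|\{i:\theta<p_i\le\theta+h\}|.$$
A *certificate of cost $g$* consists of such a $t$, a margin $\sigma\ge g^{-1/2}$, and ranks $0\le k<m\le v$ with $p_v\ge t+\sigma$, satisfying
$$W(t,p_k-t)\le g\ \ (\text{if }k\ge1),\qquad\frac{m-k}{v-k}\,W(t,p_v-t)\le g,\tag{3}$$
$$W(\theta,h)\min\Big\{1,\frac{A(h)+d}{d^2}\Big\}\le g\quad\text{for all }h\ge\sigma.\tag{4}$$

**Theorem 1.** *Census is PAC and has cost $\lesssim H$. If $p$ has a certificate of cost $g$, then Census has cost $\lesssim g$ on $p$.*

*Proof.* Imagine that each call to Probe draws all its comparisons in advance, so that its passes sample from fixed sets. By Bernstein's inequality and the union bound, the following hold except with probability $2^{-90\Lambda}$.

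1. All measurements are accurate.
2. Every pass $(\ell,f)$ needs $\lesssim fW(c,2^{-\ell})+4^\ell$ pulls.
3. Every estimate of a set of size $z$ is at least $z$, and exceeds $z$ by $\lesssim\sqrt{z/f}+1/f$.
4. For the given certificate, every pass with $f\ge\min\{1,\Lambda^2\frac{m-k}{v-k}\}$ samples at least $m-k$ of the arms $k+1,\dots,v$.

By items 1 and 3, line 6 is reached only if $p_m\le c$, and the returned arms exceed $c-\epsilon$. So Census is PAC. LUCB gives the bound $\lesssim H$.

Since $H\le n/\epsilon^2$, we may now assume $g\le n/\epsilon^2$, and hence $\sigma\ge2^{-\Lambda}$. Suppose items 1–4 hold and $\beta\ge\Lambda^Cg$ for a large constant $C$.

*Probe finds $m$ arms at every cutoff $c\le t+3\sigma/4$.* For $i\in\{k,v\}$, $i\geq 1$, take the first $\ell$ with $3\cdot2^{-\ell}\le p_i-c$. Every sampled arm among $1,\dots,i$ is declared above $c$ by this level. Since $(p_i-t)+|c-t|\le7(p_i-c)$, relation (2) gives $W(c,2^{-\ell})=O(W(t,p_i-t))$. Also $4^\ell=O(g)$. By (3), the pass with $f=1$ finishes for $i=k$, and the pass with the smallest rate allowed in item 4 finishes for $i=v$. Together they find $m$ arms.

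*The count is below $m$ at every cutoff $c\ge\theta+\sigma/4$.* Take the first $\ell^*$ with $3\cdot2^{-\ell^*}\le c-\theta$. Then $D_0,\dots,D_{\ell^*},U_{\ell^*}$ are disjoint subsets of the $m-d$ arms above $\theta$. For $\ell\le\ell^*$, put $h=24\cdot2^{-\ell}\ge\sigma$. The sets in this list that belong to level $\ell$ have at most $A(h)$ members, and $W(c,2^{-\ell})=O(W(\theta,h))$.

By (4), a pass with $f\ge\min\{1,\Lambda^{C'}(A(h)+d)/d^2\}$ finishes, where $C'$ grows with $C$. If $f=1$ its estimates are exact. Otherwise item 3 bounds their excess by $d/(3\Lambda)$. The total excess is thus less than $d$.

It follows that bisection never discards any part of $[\theta+\sigma/4,\theta+3\sigma/4]$, so it reaches line 6 within $2\Lambda$ steps. The loop has then made $\lesssim g$ pulls. If items 1–4 fail, the independent run of LUCB adds less than $1$ to the expected cost. □

**FINGERPRINT:** We next describe instances on which tuning helps. Fix an integer $a$ with $\Lambda\le a\le m$ and $a^{5/2}\le N$, and put $d=\lfloor\sqrt a\rfloor$. Let $p^\circ$ consist of

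- $N$ *low* arms with mean $1/4$;
- $a$ *near* arms with means $1/4+2\epsilon+i\epsilon/a$, for $1\le i\le a$;
- $m-a$ *far* arms with means $0.7+i/(20m)$, for $1\le i\le m-a$.

Let $\mathcal F_a$ be the family of instances obtained from $p^\circ$ by lowering $d$ near arms to $1/4$.

The subroutine Check tests an interval $J$ against a list $X$ of values spaced at least $\gamma$ apart. All comparisons below stop at level $\Lambda$, and an undecided comparison raises an alarm.

**Algorithm 3** Check$(J,X,\gamma)$

```
1: Draw two samples, including each arm independently with probabilities
   min(1, Λ²/d) and f = min(1, Λ/√d). Compare the sampled arms with the
   endpoints of J and keep those inside J.
2: Measure the first sample to precision γ/40. Raise an alarm if an
   estimate is farther than γ/40 from X.
3: for s = 2^i·γ/2, from the first such value ≥ 1 down to γ/2 do
4:    Measure the survivors of the second sample to precision s/4.
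      Drop each one whose estimate has no other estimate within s.
5: Raise an alarm if any arm survives.
```

**Algorithm 4** Fingerprint$(p)$, for $p\in\mathcal F_a$

```
1: θ ← 1/4 + ε/2. Run Check((θ, 0.6], the a − d near means of p, ε/a).
2: if Z(a) = n, compare every arm with 0.6, raise an alarm unless exactly
   m − a are above, and let S be these arms together with any a others;
3: else run Check((0.6, 2], the far means, 1/(20m)); let S be any m arms.
4: Compare the arms of S with θ − ε. Raise an alarm unless all are above.
5: If there was no alarm, return S. Otherwise run Direct at confidence δ/2.
```

**Theorem 2.** *For each $p\in\mathcal F_a$, Fingerprint$(p)$ is PAC, and its cost on $p$ is*
$$\lesssim\frac{N}{\epsilon^2a^{1/4}}+\frac{a^{5/2}}{\epsilon^2}+Z(a).$$

*Proof.* Inaccurate measurements have total probability below $2^{-90\Lambda}$, and no run exceeds $2^{10\Lambda}$ pulls. We may therefore assume accuracy.

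Consider any input with at least $|X|+d/2$ means in $J$. Either at least $d/4$ of them are farther than $\gamma/20$ from $X$, or there are at least $d/8$ disjoint pairs of them, each within $\gamma/20$ of a common list value. Except with probability $e^{-\Lambda^2/8}$, the first sample contains such an arm or the second contains such a pair. The arm raises an alarm in line 2. The pair survives every round, because $\gamma/10+s/2\le s$.

So, outside an event of probability $\delta/2$, the absence of an alarm implies that fewer than $(a-d)+(m-a)+d=m$ arms exceed $\theta$. Then $S$ is correct, and the algorithm is PAC.

On input $p$, an arm survives round $s$ only if another sampled arm lies within $3s/2$ of it. Hence none survives the last round, and no alarm is raised. After the first round, the expected number of arms measured in round $s$ is $O(|X|f^2s/\gamma)$. Apart from its comparisons and its first round, Check therefore costs $\lesssim|X|/(d\gamma^2)$.

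Line 1 thus costs $\lesssim(N/\epsilon^2+m)/\sqrt d+a^3/(d\epsilon^2)$. If line 2 is used, the rest costs $\lesssim n+a/\epsilon^2$. If line 3 is used, the rest costs $\lesssim n/\sqrt d+m^3/d+m/\epsilon^2$. In that case $n>m^{5/2}$, so both $n$ and $ma^{1/4}$ are $O(N)$. Since $m\le Z(a)$, the bound follows. □

## 4. Hiding an Arm

Let $\nu_i$ denote the number of pulls of arm $i$. Kaufmann et al. (2016, Lemma 1) show that, for any event $E$,
$$\sum_i\mathbb E_p[\nu_i]\,\mathrm{kl}(p_i,p_i')\ge\mathrm{kl}(P_p(E),P_{p'}(E)),$$
where kl is the binary relative entropy.

**Lemma 1.** *Let $p'\in[1/8,7/8]^n$ and an event $E$ be chosen at random, independently of the run. Suppose that on average $P_p(E)\ge1/5$ and $P_{p'}(E)\le1/10$. Then $\sum_i\mathbb E_p[\nu_i]\,\mathbb E(p_i-p_i')^2\ge1/250$.*

*Proof.* Average the cited inequality and use the convexity of kl. We have $\mathrm{kl}(p_i,p'_i)\le10(p_i-p_i')^2$ and $\mathrm{kl}(1/5,1/10)>1/25$. □

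Put $\tau(r)=\Lambda^{-11}r^{-2}$. This many pulls reveal almost nothing about a shift of size $r$.

**Lemma 2.** *Let $P$ be the law of a run on $p\in[1/4,3/4]^n$. For each of at most $\Lambda^3$ arms $i$, give its first $\lfloor\tau(r_i)\rfloor$ rewards a new mean in $[1/4,3/4]$ within $r_i$ of $p_i$. Call the resulting law $P'$, and let $\lambda=dP'/dP$ on the observed run.*

*(a) For every event $E$, $P'(E)\le2P(E)+\eta$ and $P(E)\le2P'(E)+\eta$.*

*(b) $\mathbb E(\lambda-1)^2\le40\sum_ir_i^2\,\mathbb E\min\{\nu_i,\lfloor\tau(r_i)\rfloor\}+\eta$.*

*(c) Suppose $|p_i-p_j|\le r$, and the occurrence of $E$ is settled before either arm has yielded more than $\tau(r)$ rewards. Let $E^{ij}$ be $E$ with the two arms exchanged. Then $P(E)\le2P(E^{ij})+\eta$.*

*Proof.* An altered reward has likelihood ratio $1+Y$, where $Y$ has mean zero and range at most $6r_i$. Hoeffding's lemma gives $\mathbb E(1+Y)^u\le e^{5u^2r_i^2}$. The ratio $\lambda$ is a conditional expectation of the product of all these factors, and $\sum_i\tau(r_i)r_i^2\le\Lambda^{-8}$. With $u=101\Lambda$, Jensen's inequality gives $\mathbb E\lambda^u\le e$. Hence $\mathbb E[\lambda^2;\lambda>2]\le\eta$.

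This proves (a), since the same argument applies with $P$ and $P'$ exchanged. For (b), use $(\lambda-1)^2\le4(\lambda-1-\ln\lambda)$ on $(0,2]$ and the chain rule for relative entropy. For (c), let $P'$ exchange the means of the two arms on their first $\lfloor\tau(r)\rfloor$ rewards. Symmetry gives $P'(E)=P(E^{ij})$, and (a) applies. □

The next lemma adds an arm to one of $K$ groups. The cost of doing so has three parts, corresponding to counting, resolving a group finely, and seeing a whole group.

**Lemma 3.** *Let an algorithm make at most $\bar T\le100n/\epsilon^2$ pulls, and let $p\in[1/4,3/4]^n$. Fix a pool of $Q\ge22\Lambda$ arms whose means lie in an interval of length $r$, and an event $E$ that is invariant under permutations of the pool.*

*Suppose the pool contains $K$ disjoint blocks. Each block consists of one guest and $w\le10\Lambda$ hosts, and the hosts' means differ by at most $\gamma\le r$. Let $p^b$ be obtained by giving all arms of block $b$ the mean $x_b$ of one of its hosts. Put $\phi=\bar Tr^2/Q$ and $\psi=\bar T\gamma^2/K$. If $\Lambda^{15}\phi\le1/2$, then for some $b$,*
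$$P_p(E)-P_{p^b}(E)\lesssim\sqrt{\frac{\phi+\psi}{K}}+\psi+(\Lambda^{15}\phi)^{w+1}+\sqrt\eta.$$

*Proof.* Write $P=P_p$ and $\tau=\lfloor\tau(r)\rfloor$. An arm is *examined* when it is chosen for its $(\tau+1)$-th pull.

*Few arms are examined.* Let $\alpha_u$ be the largest probability, over sets $D$ of $u\le11\Lambda$ pool arms, that all of $D$ is examined. Fix $i\in D$ and a pool arm $j\notin D$. Consider the event that all of $D$ is examined with $i$ last. Split it according to whether $j$ is examined before $i$, and apply Lemma 2(c) to the part where it is not. The event has probability at most
$$3P\big((D\setminus\{i\})\cup\{j\}\text{ is examined}\big)+\eta.$$
At most $\bar T/(\tau+1)$ arms are ever examined. Averaging over the at least $Q/2$ choices of $j$ and summing over $i$ gives
$$\alpha_u\le u\Big(\frac{6\bar T}{Q(\tau+1)}\alpha_{u-1}+\eta\Big),\qquad\text{so}\qquad\alpha_u\le(\Lambda^{15}\phi)^u+22\Lambda\eta.\tag{5}$$
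For $u=1$, the same argument works with any integer $y\le\tau$ in place of $\tau$. Summing over $y<\min\{\tau,\bar T\}$ shows that every pool arm satisfies
$$r^2\,\mathbb E\min\{\nu_i,\tau\}\lesssim\phi+\eta.\tag{6}$$

*Orthogonal densities.* Let $P_b$ be the law in which the guest of block $b$ has mean $x_b$ for its first $\tau$ rewards, and each host has mean $x_b$ for its first $\lfloor\tau(\gamma)\rfloor\ge\tau$ rewards. If $\gamma=0$, the hosts are unchanged. Let $\lambda_b=dP_b/dP$.

Order the block by time of examination, appending its unexamined arms in uniformly random order. Let $\Omega_b$ be the event that the guest comes last, and define
$$X_b=(w+1)\,\lambda_b\,P(\Omega_b\mid\text{run}).$$
We claim that $\mathbb EX_b=1$, and that $\mathbb EX_bX_{b'}=1$ for $b\ne b'$.

The product $\lambda_b\lambda_{b'}$ is the density of the law with both blocks altered. Under that law, condition on the positions of all other arms in the random presentation, and on the set of positions that each block occupies. The first $\tau$ rewards at a position have the same law whichever arm of the block sits there. We may therefore defer the choice of that arm until the position is examined or the run ends.

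To do so, draw two independent uniform orderings of the blocks in advance, and assign arms to positions in these orders as needed. The orders of examination are then exactly these orderings. So $\Omega_b\cap\Omega_{b'}$ has probability $(w+1)^{-2}$, which gives $\mathbb EX_bX_{b'}=1$. The same argument with one block gives $\mathbb EX_b=1$.

If no arm of block $b$ is examined, then $X_b=\lambda_b$. In all cases $0\le X_b\le(w+1)\lambda_b$. By Lemma 2, (5) and (6),
$$\mathbb E(X_b-1)^2\lesssim\phi+\gamma^2\sum_{i\text{ a host of }b}\mathbb E\nu_i+\eta.$$
The variables $X_b-1$ are orthogonal, so their average satisfies
$$\mathbb E\Big|\frac1K\sum_b(X_b-1)\Big|\lesssim\sqrt{(\phi+\psi)/K}+\sqrt\eta.\tag{7}$$

*Comparison with $p^b$.* Let $O_b$ be the event that the guest is examined or some host is pulled more than $\tau(\gamma)$ times. Outside $O_b$, the ratio $\lambda_b$ is also the density of $P_{p^b}$. Under $p^b$ the arms of the block are exchangeable and $E$ is invariant. Hence
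$$\mathbb E[X_b;E\setminus O_b]\le(w+1)P_{p^b}(E\cap\Omega_b)=P_{p^b}(E).\tag{8}$$
If the guest is examined, then $X_b=0$ unless the whole block is examined. Moreover, at most $\bar T/\tau(\gamma)$ blocks contain a host pulled more than $\tau(\gamma)$ times. By Lemma 2(a) and (5),
$$\frac1K\sum_b\mathbb E[X_b;O_b]\lesssim(\Lambda^{15}\phi)^{w+1}+\psi+\eta.\tag{9}$$
By (8), the difference $P(E)-\frac1K\sum_bP_{p^b}(E)$ is at most the sum of the left sides of (7) and (9). □

## 5. The Optimal Competitive Ratio

**Theorem 3.** *Every PAC algorithm has competitive ratio $\gtrsim\rho$.*

*Proof.* The ratio is at least $1$, so assume $\rho>\Lambda$. Let $a$ attain the maximum in (1). Then $a\ge\Lambda^4$ and $N\ge a^{5/2}$. By Theorem 2, $\mathrm{OPT}(p)\lesssim N/(\epsilon^2\rho)$ throughout $\mathcal F_a$. It suffices to show that the algorithm's largest cost $T$ on $\mathcal F_a$ is $\gtrsim N/\epsilon^2$.

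Assume $T\le n/\epsilon^2$, and cut the algorithm off after $\bar T=100T$ pulls. Let the pool consist of the near arms and $\lfloor N/10\rfloor$ low arms of $p^\circ$. Then $r=3\epsilon$ and $\phi=O(T\epsilon^2/N)$. If $\Lambda^{15}\phi>1/2$ we are done.

Let $E$ be the event that the algorithm does not return, within the cutoff, a set containing a low arm from outside the pool. Low arms are incorrect under $p^\circ$, so $P_{p^\circ}(E)\ge0.9$.

On a member of $\mathcal F_a$, every output contains an arm of mean $1/4$. These $N+d$ arms are exchangeable, and at least four fifths of them lie outside the pool. The cutoff is exceeded with probability at most $0.01$. So $E$ has probability at most $0.21$ there.

Starting from $p^\circ$, apply Lemma 3 a total of $d$ times. The guests are the remaining near arms, so $K\ge a/2$. Each guest has $10\Lambda$ low arms of the pool as hosts, so $\gamma=0$. We arrive at a member of $\mathcal F_a$, and therefore
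$$0.69\lesssim d\big(\sqrt{\phi/a}+2^{-10\Lambda}\big).$$
Since $d\le\sqrt a\le2^\Lambda$, this gives $\phi\gtrsim1$. □

**Theorem 4.** *Census has competitive ratio $\lesssim\rho$.*

*Proof.* Fix $p\in[1/4,3/4]^n$ and a PAC algorithm whose cost on $p$ is at most $T>0$. Let $S$ be its output and let $T_j=\mathbb E\nu_j$. By Theorem 1, it suffices to show that $H\lesssim\rho T$ or that $p$ has a certificate of cost $\lesssim\rho T$. So assume $T<H\le n/\epsilon^2$. Put
$$q=p_m,\qquad\kappa=\frac{10^{-6}}T,\qquad V=\sum_{i\le m}(p_i-q+\epsilon)^{-2},\qquad R(x)=\sum_{j>m}(x-p_j)^{-2}.$$
Let $\Gamma$ be a sufficiently large constant power of $\Lambda$. The hidden factors that $\Gamma$ must dominate below do not depend on $\Gamma$.

*Step 1: the level that the algorithm has verified.* Define the *floor* of $S$ to be the unique $t<\min\{p_j:j\in S,\ j>m\}$ with
$$\sum_{j\in S,\ j>m}\kappa/(p_j-t)^2=1,$$
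or $+\infty$ if $S=\{1,\dots,m\}$. Let $t^*$ be the smaller of $q$ and a median of the floor. The event $G$ that the floor is at least $t^*$ has probability at least $1/2$.

Suppose $t^*<q$ and $t\ge t^*$. *Mark* each arm $j>m$ independently with probability
$$\omega_j(t)=\min\{1,\ \kappa/(p_j-t)_+^2\}.$$
Lowering the marked arms to $\min\{p_j,t\}$ changes each mean by at most $\kappa$ in mean square. With probability at least $1/2$, the arms $j>m$ of $S$ have total weight $\sum\omega_j(t)\ge1$.

Now exempt an independent random set that contains each arm with probability at most $1/10$. If a share $z$ of that weight is not exempt, then $S$ contains a marked non-exempt arm with probability at least $1-e^{-z}\ge(1-1/e)z$. As $\mathbb Ez\ge0.9$,
$$P(S\text{ contains a marked, non-exempt arm})\ge0.28.\tag{10}$$

It follows that $t^*\ge q-\epsilon$. Otherwise take $t$ strictly between $\max\{t^*,1/8\}$ and $q-\epsilon$, and lower the marked arms. They become incorrect, which contradicts Lemma 1.

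*Step 2: the top arms.* On $G$, the set $S$ contains at most $\epsilon^2/\kappa$ arms $j>m$. So all but $4\epsilon^2/\kappa$ of the arms $i\le m$ have $P(i\in S)\ge1/4$. The exceptions contribute $O(T)$ to both $V$ and $H$.

Any other arm $i\le m$ becomes incorrect if it is lowered just below $p_{m+1}-\epsilon$. It also becomes incorrect if it is lowered just below $q-\epsilon$ while some $j>m$ is raised to $q$. Lemma 1 gives
$$T_i(p_i-p_{m+1}+\epsilon)^2\ge\tfrac1{250},\qquad T_i(p_i-q+\epsilon)^2+T_j(q-p_j)^2\ge\tfrac1{250}.$$
The first inequality yields $H\le O(T)+R(q+\epsilon)$. We are therefore done unless $R(q+\epsilon)>16\Gamma T$, which we now assume. Then some $j>m$ has $T_j(q-p_j)^2\le T/R(q+\epsilon)<1/500$, and the second inequality yields $V=O(T)$.

Let $k$ be the number of $i\le m$ with $R(p_i+\epsilon)\le\Gamma T$. Put $M=m-k\ge1$ and $\sigma=\sqrt{\kappa M/128}$. Since $R(q+4\epsilon)\ge R(q+\epsilon)/16$, we have $p_k>q+3\epsilon$ if $k\ge1$. Consequently, whenever $|x-q|\le\epsilon$ and $s\ge\sigma$,
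$$\sum_{i\le m}(|p_i-x|+s)^{-2}\le4V+M/\sigma^2=O(T).\tag{11}$$
If $k\ge1$, then $W(t,p_k-t)\le O(T)+2R(p_k+\epsilon)\lesssim T$ for every $t\in[q-\epsilon,q]$. Here the arms $i\le m$ contribute $O(V)$, because $p_k-t>3\epsilon$.

*Step 3: the cost of finding arms.* Let $\pi_i=P(i\in S,\ G)$ and $\omega_j=\omega_j(t^*)$. Let $G'$ be the event $\sum_{j\in S,\,j>m}\omega_j\le2$.

Take $j>\max\{i,m\}$ and $r\ge p_i-p_j$. If $i\in S$ and $G$ holds, then $j$ exceeds $\tau(r)$ pulls, or $i$ does so before $j$, or neither does. Exchanging $i$ and $j$ maps the second case into the first, and the third into $\{j\in S\}\cap G'$. By Lemma 2(c) and Markov's inequality,
$$\pi_i\lesssim P(j\in S,\ G')+T_jr^2+\eta.$$

Use $r=p_i-p_j+s_i$, where $s_i=\epsilon$ for $i\le m$ and $s_i=p_i-t^*$ for $i>m$. If $\pi_i>0$, then $s_i\ge p_j-t^*$ and $s_i^{-2}=O(T)$, so $r^{-2}=O(T\omega_j)$. Divide by $r^2$ and sum over $j$, noting that $\sum_j\omega_jP(j\in S,G')\le2$. We obtain
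$$\pi_i\sum_{j>\max\{i,m\}}(p_i-p_j+s_i)^{-2}\lesssim T.\tag{12}$$

Every output has at least $M$ arms of rank greater than $k$, so $\sum_{i>k}\pi_i\ge M/2$. By (12) and the choice of $\Gamma$, the arms $k<i\le m$ contribute at most $M/8$. So do the arms $i>m$ with $p_i<t^*+4\sigma$, because on $G$ the set $S$ contains at most $16\sigma^2/\kappa=M/8$ of them.

Comparison with the harmonic series now gives an arm $v>m$ with $p_v\ge t^*+4\sigma$ and $\pi_v\gtrsim M/(v-m)$. In particular $t^*<q$ and $\sigma\le\epsilon/4$. Split $W(t^*,p_v-t^*)$ at ranks $m$ and $v$, and use (11) and (12):
$$\frac M{v-k}W(t^*,p_v-t^*)\lesssim T+\frac M{\sigma^2}+T\lesssim T.$$

We take $t=t^*$, with one exception. Suppose $t^*<q-\epsilon/2$ and at least $MR(q+\epsilon)/T$ arms $j>m$ have $p_j\ge q-\epsilon/4$. Then we take $t=q-\epsilon/2$ and let $v$ be the last such arm. In this case $W(t,p_v-t)=O(R(q+\epsilon))$ by (2), while $M/(v-k)\le T/R(q+\epsilon)$.

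Either way, (3) holds with $g\lesssim T$, and $\sigma^{-2}=O(T)$. Define $\theta$, $d$ and $A(h)$ from this $t$. It remains to establish (4).

*Step 4: raising arms directly.* We claim that
$$R(\theta+\sigma)=O(dT).\tag{13}$$
Let $s=\max\{\sigma,\sqrt{10\kappa}\}=O(\sigma)$. Independently raise each $j>m$ to $\theta+\min\{s,1/40\}$ with probability $\kappa/(\theta+s-p_j)^2\le1/10$. Lower the marked arms that were not raised. Each mean changes by at most $2\kappa$ in mean square.

If $\kappa R(\theta+s)\ge100d$, Chebyshev's inequality shows that at least $d$ arms are raised with probability at least $0.98$. Then $m$ arms exceed $\theta$, and the lowered arms are incorrect. By (10), this contradicts Lemma 1. The claim follows.

Define
$$\chi(h)=\frac{R(\theta+h)}T\min\Big\{1,\frac{A(h)}{d^2}\Big\}.$$
By (11) and (13), the left side of (4) is $O((1+\chi(h))T)$. Since $\chi$ is nonincreasing for $h\ge1$, we need only consider $h\in[\sigma,1]$.

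*Step 5: raising arms by hiding them.* Suppose $\chi=\chi(h)\ge\Gamma$, and write $A=A(h)$. Sort the arms $j>m$ into $O(\Lambda)$ dyadic classes $\theta+h-p_j\in(r/2,r]$. Some class, of size $B\le N$ and with $h\le r\le4$, satisfies $R(\theta+h)\lesssim B/r^2$. We claim that
$$T\gtrsim\frac{R(\theta+h)}{\sqrt d}\qquad\text{and}\qquad T\gtrsim\frac{A^3}{dr^2}.\tag{14}$$

By (13), $A\gtrsim\chi d$. By (11), $A=O(Th^2)\lesssim B/\chi$. Since $\chi\ge\Gamma$, we get $A\ge20\Lambda d$ and $B\ge30A$.

Exempt a uniformly random set of $\lfloor B/10\rfloor$ arms of the class, and fix a choice for which (10) holds. The pool consists of these arms and the $A$ arms in $(\theta,\theta+h]$. Its means lie in an interval of length $r$.

Cut the algorithm off after $\bar T=100T$ pulls. Let $E$ be the event that it returns a marked, non-exempt arm, where the marks count as independent randomness of the run. Then $E$ is invariant under permutations of the pool, and $P_p(E)\ge0.27$. Also $\phi\lesssim T/R(\theta+h)=\min\{1,A/d^2\}/\chi$, so Lemma 3 applies.

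Apply it $d$ times, taking the hosts from the $A$ arms and the guests from the exempt arms not yet raised. The resulting instance has $m$ arms above $\theta$. If $E$ still had probability at least $1/5$ there, lowering the marked non-exempt arms would contradict Lemma 1, because $\kappa\bar T<1/250$.

So the $d$ applications lose at least $0.07$ in total, however the blocks are formed. The term $d\sqrt{\phi/A}\lesssim\chi^{-1/2}$ is too small to account for this loss, and so is $d\,2^{-10\Lambda}$. We form the blocks in two ways.

- Take $w=1$, $\gamma=0$ and $K=A$. Then $d\phi^2\gtrsim1$, which is the first part of (14).
- Take $w=10\Lambda$. Before each application, sort the $A$ arms by their current means, cut them into groups of $w$ consecutive arms, and keep the narrower half of the groups. Then $K\gtrsim A$, $\gamma\lesssim r/A$ and $\psi\lesssim Tr^2/A^3$. We obtain $d(\psi+\sqrt{\psi/A})\gtrsim1$. As $A\ge d$, this forces $d\psi\gtrsim1$, which is the second part of (14).

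Substituting (14) into the definition of $\chi$ gives
$$\chi\lesssim\sqrt d\,\min\Big\{1,\frac A{d^2}\Big\}\le A^{1/4},\qquad\chi\lesssim\frac{Bd}{A^3}\min\Big\{1,\frac A{d^2}\Big\}\le\frac N{A^{5/2}}.\tag{15}$$
This already bounds the competitive ratio by $\min\{m^{1/4},N^{1/11}\}$, up to logarithmic factors.

*Step 6: the dependence on $\epsilon$.* First take $h=1$, where $A(1)+d=m$ and $R(\theta+1)\ge N/4$. If $\chi(1)<\Gamma$, then (13) and $m\le V=O(T)$ give $T\gtrsim n\min\{1,m/d^2\}$. Otherwise $A(1)\ge m/2$, and (14) gives $T\gtrsim m^3/d$. In both cases,
$$T\gtrsim Z(a)\min\{1,a/d^2\}\qquad\text{for all }1\le a\le m.\tag{16}$$

Now take any $h\in[\sigma,1]$ with $\chi=\chi(h)\ge\Gamma$, and let $A,B,r$ be as in Step 5. If $r>\epsilon/8$, then $R(\theta+h)\lesssim N/\epsilon^2$. By (16), $\chi\lesssim N/(\epsilon^2Z(A))$. Together with (15), this gives $\chi\lesssim\rho$.

Suppose instead that $r\le\epsilon/8$. Then $\theta+h\le q+\epsilon/8$, so $t=t^*<q-\epsilon/2$. The $B$ arms of the class have means at least $q-\epsilon/8$. The exception in Step 3 did not apply, so $B<MR(q+\epsilon)/T=O(Md)$ by (13). Now (15) gives $\chi\lesssim M/A^2$ and $\chi\lesssim A/d^{3/2}$. Hence $M\gtrsim\chi^3d^3$, and in particular $M\ge2d^2$.

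Put $h'=\max\{\sigma,p_{k+1}-\theta\}$. Then $A(h')\ge M-d\ge\max\{d^2,M/2\}$ and $R(\theta+h')\ge R(p_{k+1}+\epsilon)>\Gamma T$. So $\chi(h')\ge\Gamma$, and (15) at $h'$ gives $N\gtrsim M^{5/2}\gtrsim\chi d^5$.

Choose $a=d^2\le m$. We have shown that $\chi\lesssim\sqrt d=a^{1/4}$ and $\chi\lesssim N/a^{5/2}$. Also $H\le V+R(q+\epsilon)=O(N/\epsilon^2)$, so (16) gives $H/T\lesssim N/(\epsilon^2Z(a))$. Therefore $\min\{\chi,H/T\}\lesssim\rho$.

Thus either $H\lesssim\rho T$, or $\chi(h)\lesssim\rho$ for every $h$. In the latter case we have a certificate of cost $\lesssim\rho T$. □

## 6. Related Work and Discussion

The closest earlier result is that of Chen et al. (2017). For exact top-$m$ selection, with the same random-order benchmark, they give an algorithm within doubly logarithmic factors of the optimum on every Gaussian instance. For exact selection of one arm, Aronow et al. (2026) and Yao et al. (2026) determine the instance complexity up to constants. For $m=1$ and $\epsilon>0$, Kaufmann et al. (2016, Remark 5) give a gap-based lower bound. Degenne & Koolen (2019) attain the instance optimum for problems with several correct answers, in the limit $\delta\to0$ with the instance fixed. Theorem 3 shows that this cannot hold uniformly over instances at a fixed confidence level, even up to logarithmic factors.

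Theorem 4 also improves polynomially on the standard algorithms. The stopping test of Kalyanakrishnan & Stone (2010), inherited by LUCB, aims to certify that no rejected arm beats a selected arm by more than $\epsilon$. Suppose all means are $1/2$ and $m\le n/2$. Each arm is rejected with probability at least $1/2$, so by Lemma 1 this stronger guarantee takes $\Omega(n/\epsilon^2)$ pulls. Yet $t=1/2-\epsilon/2$, $\sigma=\epsilon/2$, $k=0$, $v=n$ is a certificate of cost $O((m+n/m)/\epsilon^2)$. For $m=\sqrt n$ and fixed $\epsilon$, such algorithms therefore have competitive ratio $\gtrsim\sqrt n$, while that of Census is polylogarithmic.

Several ingredients come from elsewhere:

- Subsampling to find arms above a threshold follows Katz-Samuels & Jamieson (2020).
- The count in Probe uses the multilevel idea of Giles & Haji-Ali (2019).
- Exchanging two lightly sampled arms, as in Lemma 2(c), is in the spirit of Simchowitz et al. (2017).
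- Testing through collisions goes back to Goldreich & Ron (2000).
- Grossman et al. (2020) study the advantage of knowing an input up to relabeling in decision trees.

Wherever $\rho$ is polylogarithmic, our proofs also identify the easy and the hard instances. There $\mathrm{OPT}(p)$ is, up to logarithmic factors, the smaller of $H$ and the cost of the cheapest certificate. This covers selecting a fixed fraction of a population at a fixed tolerance, the setting of the evolutionary algorithms that motivated Explore-$m$. Elsewhere we determine the optimal ratio, but not a formula for $\mathrm{OPT}(p)$ on each instance.

Our logarithmic factors are large and include $\log(1/\delta)$, and we make no claim about practical performance. The sharp dependence on $\delta$, and the effect of means near $0$ or $1$, remain open.
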